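\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fg}{\mathfrak g}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\sfq}{\mathsf q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
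\DeclareMathOperator{\im}{Im}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newenvironment{remarks}{\par\medskip\noindent\textbf{Remarks.}\begin{itemize}}{\end{itemize}}

\title{Multiplicative perturbations of rank $o(N)$ of rotationally invariant non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bA$ be an $N\times N$ rotationally invariant random matrix which is bounded in norm and not close to a scalar. Let $\bT$ be a deterministic matrix of rank $o(N)$, possibly non-normal and of arbitrary norm. We study the eigenvalues of $\bA(\bI+\bT)$ in bounded regions where the resolvent of $\bA$ is bounded. When the rank diverges, we show that an explicit min--max formula gives the distribution of these outliers, with a scale-invariant error bound. For every rank $o(N)$ we compute the eigenvector overlaps and approximate the outlier equation by a Gaussian one in operator norm. In particular, an isolated spike of diverging multiplicity creates clusters of outliers which, in a suitable coordinate, follow an elliptic law with a sharp edge.
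\end{abstract}

A perturbation of small rank can pull eigenvalues away from the spectrum of a large random matrix. For the multiplicative model
\begin{equation}
\bM=\bA(\bI+\bT),
\end{equation}
one would like to know where these outliers lie, how much their eigenvectors reveal about $\bT$, and how they fluctuate.

For Hermitian models of fixed rank, these questions belong to the theory of the Baik--Ben Arous--P\'ech\'e transition~\cite{BBP,BGN,BBCF}. Part of that theory is known for growing rank. P\'ech\'e~\cite{Peche} treated the deformed GUE, and Huang~\cite{Huang} obtained locations and overlaps for additive and multiplicative Hermitian perturbations of rank $o(N)$; see also~\cite{ABK}.

In the non-Hermitian case, additive perturbations of fixed rank, including Jordan blocks, have been analysed for bi-invariant, Hermitian and elliptic $\bA$~\cite{BGR,Rochet,BCR}. The paper~\cite{BCR} also contains a central limit theorem for finitely many entries of general invariant matrices. Our starting point is the work of Bousseyroux and Potters~\cite{BPmult}, which follows their additive paper~\cite{BPadd}. For rotationally invariant $\bA$ and normal $\bT$ of fixed rank, they find that an eigenvalue $s$ of $\bT$ creates outliers at the solutions of $\ft(z)=1/s$, with $\ft$ as in~\eqref{tvk} below. They also compute the overlap and the variance. Their derivation is written for rank one and comes without error estimates.

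Growing rank brings a new difficulty. The outliers are the zeros of the determinant of a large non-normal matrix, and a small error in norm does not control such a determinant. Recent convergence theorems for Brown measures~\cite{Han,CKMYZ} overcome a related instability in other models. They concern the global eigenvalue distribution, to which $o(N)$ outliers do not contribute.

In this paper we extend the three parts of the main result of~\cite{BPmult} to all perturbations of rank $o(N)$, with non-asymptotic bounds. We assume that $\bA$ is bounded and not close to a scalar, and we work where its resolvent is bounded. In particular, we do not treat the transition at the spectral edge. To our knowledge, the law of the outliers for diverging rank was not previously known for this class of models.

\section{General setting and main results}

We write $\tau$ for the normalized trace of a square matrix of any size, $\|\cdot\|$ for the operator norm, and $|Z|^2=Z^*Z$. Scalars are identified with multiples of the identity. Let $\bA=\bU\bA_0\bU^*$, where $\bU$ is Haar unitary and $\bA_0$ is deterministic.\footnote{Every random matrix whose law is invariant under unitary conjugation has this form in law, with $\bA_0$ random and independent of $\bU$. The results then hold conditionally on $\bA_0$, whenever $\bA_0$ satisfies the assumptions.} Throughout, we fix $K\ge1$ and assume that
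\begin{equation}\label{H}
\|\bA\|\le K,\qquad \tau\big(|\bA-\tau(\bA)|^2\big)\ge K^{-2}.
\end{equation}
Put $\bG(z)=(z-\bA)^{-1}$. By an \emph{outlier} we mean an eigenvalue of $\bM$, counted with algebraic multiplicity, in the deterministic open set
\[
D=\{z\in\C:\ |z|<K,\ \|\bG(z)\|<K\}.
\]
With $\bB(z)=\bG(z)\bA=z\bG(z)-\bI$, define the deterministic functions
\begin{equation}\label{tvk}
\ft=\tau(\bB),\qquad v=\tau(\bB^*\bB)-|\ft|^2,\qquad
\kappa=\tau(\bB^2)-\ft^2=-z\ft'-\ft-\ft^2 .
\end{equation}
They are taken at finite $N$, and $|\kappa|\le v$. In terms of $\fg=\tau(\bG)$ and $h=\tau(\bG^*\bG)$, one has $v=|z|^2(h-|\fg|^2)$.

The perturbation is deterministic, and we write it as
\[
\bT=V\Theta V^*,\qquad V\in\C^{N\times r},\quad V^*V=I_r,\quad \Theta\in\C^{r\times r}.
\]
Every non-zero matrix has this form with $r$ at most twice its rank. We set $\eps=\sqrt{r/N}$.

Two objects describe the outliers. The first is the potential
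\begin{equation}\label{Phi}
\Phi(z)=\frac12\min_{|a|\le1}\ \max_{|b|,|w|\le1}
\Big\{\log\det\Big[\big|\bI-\big(\ft+\sqrt\kappa\,(a+ib)\big)\bT\big|^2+vw^2\,\bT^*\bT\Big]+N(a^2-b^2-w^2)\Big\}.
\end{equation}
Here $a,b,w$ are real, $\ft,v,\kappa$ are evaluated at $z$, and the choice of the square root does not matter.

The second is a Gaussian field. Take a basis $(\bH^{\alpha})$ of the traceless Hermitian $N\times N$ matrices, orthonormal for $\tau$, and independent $r\times r$ GUE matrices $W^\alpha$ with entries of variance $1/r$. Put
\[
\cW(\bS)=\sum_\alpha\tau(\bH^\alpha\bS)\,W^\alpha,\qquad W(z)=\cW(\bB(z)).
\]
The function $W$ is analytic. At each point it is an \emph{elliptic Gaussian matrix of size $r$ with parameters $(v,\kappa)$}, that is, a centred Gaussian matrix with
\[
\E\,W_{ij}\overline{W_{kl}}=\frac vr\,\delta_{ik}\delta_{jl},\qquad
\E\,W_{ij}W_{kl}=\frac\kappa r\,\delta_{il}\delta_{jk}.
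\]

Here is the main result. All proofs are in the appendix.

\begin{result}\label{main}
Assume~\eqref{H}. There are constants $C,\delta_0>0$, depending only on $K$, such that the following holds for $1\le r\le\delta_0N$ and for every $\Theta$.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Outlier location.} If $r\ge1/\delta_0$, then for every $f\in C_c^2(D)$,
\begin{equation}\label{law}
\E\,\bigg|\frac1r\sum_{\lambda\text{ outlier}}f(\lambda)-\frac1{2\pi r}\int\Phi\,\Delta f\,d^2z\bigg|
\le C\Big(\frac1r+\frac rN\Big)^{1/5}\int|\Delta f|\,d^2z .
\end{equation}

\item[\textbf{(ii)}] \textbf{Eigenvector alignment.} There is a random variable $\omega\ge0$, not depending on $\Theta$, with $\E\,\omega\le C\eps$, such that every outlier $\lambda$ and every associated unit right eigenvector $\varphi$ satisfy
\begin{equation}\label{overlap}
\bigg|\,\|V^*\varphi\|^2-\frac{|\ft(\lambda)|^2}{|\ft(\lambda)|^2+v(\lambda)}\bigg|\le\omega,
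\qquad
\big\|(I-\ft(\lambda)\Theta)V^*\varphi\big\|\le\omega\,\|\Theta V^*\varphi\| .
\end{equation}
Moreover $\Theta V^*\varphi\ne0$.

\item[\textbf{(iii)}] \textbf{Fluctuations.} One can construct $\bA$ and $W$ on the same probability space so that the outliers are exactly the zeros in $D$ of
\begin{equation}\label{coupling}
\det\Big[I-\big(\ft(z)+\eps W(z)+\mathcal R(z)\big)\Theta\Big],
\qquad\text{with}\qquad \E\sup_{z\in D}\|\mathcal R(z)\|\le C\eps^{3/2}.
\end{equation}
The remainder $\mathcal R$ is analytic. Neither it nor the coupling depends on $\Theta$.
\end{enumerate}
\end{result}

\begin{remarks}
\item The three error bounds in~\eqref{law}--\eqref{coupling} are useful in the whole range $1\ll r\ll N$, with no logarithmic loss. Since $\int|\Delta f|$ is invariant under dilations, \eqref{law} describes a cluster of order $r$ outliers however small its diameter is. We do not claim that the exponents $1/5$ and $3/2$ are optimal.

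\item Setting $a=b=w=0$ in~\eqref{Phi} would give $\log|\det(\bI-\ft\bT)|$, and hence the equation $\ft(z)=1/s$ of~\cite{BPmult}. Results~\ref{cluster} and~\ref{flat} show what the optimization adds.

\item If $\bT$ is normal with non-zero eigenvalues $s_j$, then~\eqref{overlap} gives $\min_j|\ft(\lambda)-1/s_j|\le\omega$ for all outliers at once. The ratio in~\eqref{overlap} is the overlap found in~\cite{BPmult}. It depends only on the position of the outlier, whether or not $\bT$ is normal.

\item For normal $\bA$, the condition $\|\bG(z)\|<K$ says that $z$ is at distance more than $1/K$ from the spectrum. For non-normal $\bA$ it also excludes the pseudospectrum.

\item Result~\ref{main} holds for $\bA+\bT$ as well, with the same proof, if $\bB$ is replaced by $\bG$ in the definitions of $\ft$, $v$, $\kappa$ and $W$ by traces.
\end{remarks}

We now let $N\to\infty$ under the following assumption.
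\begin{quote}
\textbf{(L)} The bounds~\eqref{H} hold with a fixed $K$, and $r=o(N)$. A fixed open disc $\cU$, with $0\notin\overline{\cU}$, lies in $D$ for all $N$. On $\cU$, the functions $\ft$ and $v$ converge pointwise to limits $\ft_\infty$ and $v_\infty$.
\end{quote}
These functions are uniformly Lipschitz, so the convergence is uniform. By~\eqref{tvk}, $\kappa$ converges locally uniformly to a limit $\kappa_\infty$. We will see that $v_\infty>0$.

For $v>0$ and $|\kappa|\le v$, let $\mu_{v,\kappa}$ be the law of $\sqrt v\,u+\kappa\bar u/\sqrt v$, where $u$ is uniform on the unit disc. This is the elliptic law. It is uniform on an ellipse with semi-axes $\sqrt v\pm|\kappa|/\sqrt v$, and it is a semicircle law on a segment when $|\kappa|=v$. Its logarithmic potential is
\[
\cP(\zeta;v,\kappa)=\int\log|\zeta-\zeta'|\,\mu_{v,\kappa}(d\zeta').
\]

There are two regimes, according to whether $\ft_\infty-1/s$ has isolated zeros or vanishes identically. For the first, fix $s\ne0$ and $p\ge1$, and let $J$ be the $p\times p$ Jordan block with eigenvalue $s$. Suppose that
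\begin{equation}\label{split}
\Theta=(J\otimes I_n)\oplus\Theta_2,\qquad \|(s-\Theta_2)^{-1}\|\le K .
\end{equation}
The block $\Theta_2$, of size $r_2\ge0$, contains the other spikes. The case $p=1$ covers an isolated eigenvalue of multiplicity $n$ of a normal perturbation. Write $V=(V_1,V_2)$ accordingly, let $\bT_2=V_2\Theta_2V_2^*$, and set
\[
\tilde\ft(z)=\frac{\Tr\big[(\bI-V_2V_2^*)(z-\bA-\bA\bT_2)^{-1}\bA\big]}{N-r_2},
\qquad
\zeta(z)=\sqrt{N/n}\;s^{2p-2}\big(\tilde\ft(z)-1/s\big)^p .
\]
If there are no other spikes, then $\tilde\ft=\ft$.

\begin{result}\label{cluster}
Assume (L) and~\eqref{split}. Let $z_*\in\cU$ be a zero of finite order $k$ of $\ft_\infty-1/s$. Put $v_*=v_\infty(z_*)$. Put $\kappa_*=\kappa_\infty(z_*)$ if $p=1$, and $\kappa_*=0$ if $p\ge2$. Let $\cU_*$ be a sufficiently small fixed disc centred at $z_*$.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Number and overlaps.} With probability tending to one, $\cU_*$ contains exactly $kpn$ outliers $\lambda_j$. In probability and uniformly in $j$, they tend to $z_*$, and their unit eigenvectors satisfy $\|V_1^*\varphi\|^2\to1/(1+|s|^2v_*)$.

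\item[\textbf{(ii)}] \textbf{Fixed multiplicity.} If $n$ is fixed, the multiset $\{\zeta(\lambda_j)\}$ converges in distribution to the eigenvalues, each repeated $kp$ times, of an elliptic Gaussian matrix of size $n$ with parameters $(v_*,\kappa_*)$.

\item[\textbf{(iii)}] \textbf{Diverging multiplicity.} If $n\to\infty$, then
\[
\frac1{kpn}\sum_j\delta_{\zeta(\lambda_j)}\longrightarrow\mu_{v_*,\kappa_*}
\]
weakly in probability. Moreover, the set $\{\zeta(\lambda_j)\}$ converges in probability to the support of $\mu_{v_*,\kappa_*}$ in the Hausdorff distance.
\end{enumerate}
\end{result}

\begin{remarks}
\item The proof shows that $\tilde\ft=\ft+O(r/N)$ on $\cU_*$ with probability tending to one. One may therefore use $\ft$ in place of $\tilde\ft$ when $r=o(\sqrt{nN})$.

\item Take $r$ fixed and $n=p=k=1$, and let $z_N\in\cU_*$ solve $\ft(z_N)=1/s$. Then $\sqrt N(\lambda_1-z_N)$ is asymptotically Gaussian with variance $v_*/|\ft_\infty'(z_*)|^2$, as found in~\cite{BPmult}. For fixed $r$, part (ii) is a multiplicative analogue of results in~\cite{BGR,Rochet,BCR}. Here the other spikes may have any rank $o(N)$.

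\item Let $\bA$ be a GUE matrix with limiting spectrum $[-2,2]$, and let $\Theta=sI_r$ with $|s|>1$ and $1\ll r\ll N$. Each of the two points $\pm(s+1)/\sqrt s$ carries $r$ outliers, which fill an ellipse of size of order $\sqrt{r/N}$. Its shape is given by $|\kappa_*|/v_*=(|s|-1)/|s-1|$.
\end{remarks}

\begin{result}\label{flat}
Assume (L). Let $\Theta=sI_r$, where $s\ne0$ may depend on $N$, and suppose that $(\ft-1/s)/\eps$ converges locally uniformly on $\cU$ to a function $\psi$.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Fixed rank.} If $r$ is fixed, $W$ converges in distribution to a Gaussian analytic matrix function $W_\infty$ on $\cU$. The point process of outliers in $\cU$ converges in distribution, for the vague topology, to the zeros of $\det(\psi+W_\infty)$.

\item[\textbf{(ii)}] \textbf{Diverging rank.} If $r\to\infty$, then for every $f\in C_c^2(\cU)$, in probability,
\[
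\frac1r\sum_{\lambda}f(\lambda)\longrightarrow\frac1{2\pi}\int\cP\big(\psi(z);v_\infty(z),\kappa_\infty(z)\big)\,\Delta f(z)\,d^2z .
\]
\end{enumerate}
\end{result}

\begin{remarks}
\item If $\ft_\infty$ is identically $0$ or $-1$, then $\kappa_\infty=0$. In that case $2\cP$ equals $\log v_\infty+|\psi|^2/v_\infty-1$ where $|\psi|^2\le v_\infty$, and $\log|\psi|^2$ elsewhere.

\item If $s=-1$ and $\fg=o(\eps)$ on $\cU$, the limiting density in (ii) is $\frac1{4\pi}\Delta\log h_\infty$, where $h_\infty=\lim h$. The mean intensity found for rank one in~\cite[Result 2]{BPmult} thus becomes a law of large numbers. For Haar unitary $\bA$, closely related results are in~\cite{ZS,Krishnapur,FI}.

\item Let $\bA_0$ be the diagonal matrix of the $N$-th roots of unity, and let $s=\gamma/\eps$ with $\gamma\ne0$ fixed. For $|z|>1$ we have $\ft=1/(z^N-1)$, $v_\infty=1/(|z|^2-1)$ and $\psi=-1/\gamma$. The equation $\ft=1/s$ has no solution away from the unit circle. Nevertheless, for $1\ll r\ll N$, outliers fill the annulus $1<|z|^2<1+|\gamma|^2$, with asymptotic density $\frac r\pi\big((|z|^2-1)^{-2}+|\gamma|^{-2}\big)$.
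\end{remarks}

\appendix
\section{Proofs}

After conjugating by $\bU$, we may take $\bA=\bA_0$ deterministic and $V$ uniformly distributed among isometries. We write $[\bS]=V^*\bS V$ and $\|Z\|_j=\tau(|Z|^j)^{1/j}$. In the proof of Result~\ref{main}, the constants $c,C>0$ depend only on $K$, and $\delta_0$ is as small as needed. For $z\in D$,
\begin{equation}\label{det}
\det(z-\bM)=\det(z-\bA)\,\det\big(I-[\bB(z)]\Theta\big),
\end{equation}
so the outliers are the zeros of the last factor.

The family $\bB$ has two properties, with a constant $K'\ge1$ depending only on $K$.
\begin{itemize}
\item[(B1)] $\bB$ is analytic and $\|\bB\|\le K'$ on the $1/K'$-neighbourhood of $D$, and $D\subset\{|z|<K'\}$.
\item[(B2)] $0<\|\bB-\ft\|\le K'\sqrt v$ on $D\setminus\{0\}$.
\end{itemize}
The first follows from a Neumann series. For the second, \eqref{H} gives
\[
2K\|\bG-\fg\|_2\ge\|\bI-\fg\,(z-\bA)\|_2\ge\max\big(|\fg|/K,\ 1-2K|\fg|\big)\ge\frac1{4K^2},
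\]
and $\bB-\ft=z(\bG-\fg)$. In particular $v\ge c|z|^2$. The proofs of (i) and (iii), read as statements about the zeros of $\det(I-[\bB]\Theta)$, use only (B1) and (B2).

We use concentration on the unitary group~\cite[Theorem 5.17]{Meckes}. If a real function $F$ of $V$ is $L$-Lipschitz for the unnormalized Hilbert--Schmidt norm, then
\begin{equation}\label{conc}
\PP(|F-\E F|\ge x)\le2e^{-cNx^2/L^2}.
\end{equation}
For Hermitian $\bS$ and a unit vector $y\in\C^r$, the function $y^*[\bS]y$ has mean $\tau(\bS)$ and is $2\|\bS\|$-Lipschitz. Take a union bound over a $1/4$-net of the sphere, of size at most $9^{2r}$, and split a general $\bS$ into real and imaginary parts. This gives
\begin{equation}\label{norm}
\big(\E\|[\bS]-\tau(\bS)\|^j\big)^{1/j}\le C_j\,\eps\,\|\bS\|,\qquad j\ge1 .
\end{equation}

To obtain uniformity in $z$, cover $D$ by at most $C$ discs of radius $1/(8K')$ centred in $D$, and assign each point of $D$ to one disc containing it. By (B1), the Taylor coefficient of $\bB$ of order $j$ at each centre has norm at most $K'^{\,j+1}$. Divide it by $(2K')^j$, subtract its normalized trace, and take real and imaginary parts. We obtain traceless Hermitian matrices $\bH_k$ and scalar functions $\alpha_k$ with
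\begin{equation}\label{series}
\bB(z)-\ft(z)=\sum_{k\ge1}\alpha_k(z)\bH_k\quad(z\in D),\qquad
\sum_k\sup_D|\alpha_k|\le C,\qquad\sum_k\|\bH_k\|\le C .
\end{equation}

\subsection{Proof of (i)}

We follow Girko's Hermitization scheme~\cite{Girko}, with a Schwinger--Dyson identity for the Haar measure as in~\cite{GKZ}. The main point is to control the small singular values by bounds in which $N$ does not appear. This allows $r$ to diverge, and $r/N$ to vanish, arbitrarily slowly.

Put $\delta=1/r+r/N$. It suffices to prove that
\begin{equation}\label{pointwise}
\E\,\big|\log|\det(I-[\bB(z)]\Theta)|-\Phi(z)\big|\le Cr\delta^{1/5},\qquad z\in D\setminus\{0\}.
\end{equation}
Indeed, $\sum_\lambda f(\lambda)=\frac1{2\pi}\int\log|\det(I-[\bB]\Theta)|\,\Delta f$, so~\eqref{law} follows by Fubini's theorem.

We may assume that $\Theta$ is invertible. To see this, note that $e^{2\Phi(z)}$ is a min--max of a continuous function over a compact set, and is positive because $v>0$. Hence $\Phi(z)$ is continuous in $\Theta$, and Fatou's lemma extends~\eqref{pointwise} to singular $\Theta$.

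Fix $z$, write $\kappa=\rho ve^{2i\vartheta}$ with $\rho\in[0,1]$, and set
\begin{equation}\label{normalize}
\bS=\frac{\bB-\ft}{e^{i\vartheta}\sqrt v},\qquad X=\frac{[\bS]}\eps,\qquad
Y=\frac{\Theta^{-1}-\ft}{\eps e^{i\vartheta}\sqrt v}.
\end{equation}
Then $\tau(\bS)=0$, $\tau(\bS^*\bS)=1$, $\tau(\bS^2)=\rho$ and $\|\bS\|\le K'$. All estimates below are uniform in the deterministic matrix $Y$. For $\eta\ge0$, define
\begin{align*}
\widehat\cL_\eta&=\tau\log\big(|Y-X|^2+\eta^2\big),\\
F_\eta(a,b,w)&=\tau\log\big(|Y-\sqrt\rho\,(a+ib)|^2+w^2\big)+a^2-b^2-(w-\eta)^2 .
\end{align*}
Rescale $(a,b,w)$ by $\eps$ in~\eqref{Phi} and factor out $\Theta$. This gives
\begin{equation}\label{PhiL}
\Phi=\log|\det(\eps\sqrt v\,\Theta)|+\frac r2\cL_0,\qquad
\cL_0=\min_{|a|\le L}\ \max_{|b|,|w|\le L}F_0,
\end{equation}
with $L=1/\eps\ge2$. The same identity holds for $\log|\det(I-[\bB]\Theta)|$, with $\widehat\cL_0$ in place of $\cL_0$. Our goal is therefore
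\begin{equation}\label{goal}
\E|\widehat\cL_0-\cL_0|\le C\delta^{1/5}.
\end{equation}

\paragraph{The deterministic problem.}
For $Z\in\C^{r\times r}$ and $w>0$, put
\[
\cQ(Z,w)=\begin{pmatrix}w&Z\\-Z^*&w\end{pmatrix},\qquad R=(|Z|^2+w^2)^{-1},\qquad
\sfq(Z,w)=\big(w\,\tau(R),\ \tau(ZR)\big).
\]
We identify $q=(m,g)\in\R\times\C$ with the matrix $\left(\begin{smallmatrix}m&-g\\\bar g&m\end{smallmatrix}\right)$, which is $|q|=(m^2+|g|^2)^{1/2}$ times a unitary. Then $\sfq(Z,w)$ is obtained by applying $\tau$ to the four blocks of $\cQ(Z,w)^{-1}$. This block trace is a contraction for each norm $\|\cdot\|_j$. The singular values of $\cQ(Z,w)^{-1}$ are those of $R^{1/2}$, each taken twice. Hence
\begin{equation}\label{q1}
|\sfq(Z,w)|^2\le\tau(R)\le w^{-2}.
\end{equation}
Let $R'$ correspond to $(Z-\lambda,w')$, where $\lambda$ is a scalar. The resolvent identity and the Cauchy--Schwarz inequality give
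\begin{equation}\label{q2}
|\sfq(Z,w)-\sfq(Z-\lambda,w')|^2\le\tau(R)\,\tau(R')\,\big(|\lambda|^2+|w-w'|^2\big).
\end{equation}

Equation~\eqref{dyson} below is the usual Dyson equation for the sum of $Y$ and a free elliptic element. Determinants of such sums are studied in~\cite{Zhong}, and related formulas for matrix semicircular elements are in~\cite{Kargin}. We prove directly what we need.

\begin{lemma}\label{saddle}
For $\eta>0$, let $\cL_\eta=\min_{a\in\R}\max_{b\in\R,\,w\ge0}F_\eta$.
\begin{enumerate}
\item[(a)] There is a solution $q_\star=(m_\star,g_\star)$ of
\begin{equation}\label{dyson}
q_\star=\sfq(Y-\rho\bar g_\star,\ \eta+m_\star)
\end{equation}
such that $m_\star>0$, $|q_\star|<1$ and $\partial_\eta\cL_\eta=2m_\star$. Also, $\cL_\eta-2\log\eta\to0$ as $\eta\to\infty$.
\item[(b)] The number $\cL_0$ in~\eqref{PhiL} is the same for all $L\ge2$, and $|\cL_\eta-\cL_0|\le2\eta$.
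\item[(c)] If $Y=\zeta I$, then $\cL_0=2\cP(\zeta;1,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $(m,g)=\sfq(Y-\sqrt\rho(a+ib),w)$. Then
\begin{equation}\label{grad}
\tfrac12\nabla F_\eta=\big(a-\sqrt\rho\re g,\ \ -b-\sqrt\rho\im g,\ \ m-w+\eta\big).
\end{equation}
By~\eqref{q2}, the Hessian of $F_\eta$ differs from $\operatorname{diag}(2,-2,-2)$ by at most $2\tau(R)$ in norm.

Fix $a$. The function $F_\eta$ tends to $-\infty$ as $|(b,w)|\to\infty$, and it increases in $w$ on $[0,\eta]$. It therefore has a maximizer with $w>0$. At any critical point in $(b,w)$ we have $\tau(R)=m/w=1-\eta/w<1$. So at such a point the Hessian in $(b,w)$ is negative definite, $\partial_a^2F_\eta>0$, and $|(m,g)|<1$ by~\eqref{q1}.

Next use the coordinates $b$ and $y=\rho b^2+w^2$, on the convex set $\{y>\rho b^2\}$. The matrix under the logarithm is affine in $(b,y)$, and
\[
-b^2-(w-\eta)^2=-(1-\rho)b^2-y+2\eta\sqrt{y-\rho b^2}-\eta^2
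\]
is concave. Thus $F_\eta$ is concave in $(b,y)$. Consequently the maximizer is the only critical point, and it is smooth in the parameters by the implicit function theorem.

Let $\Psi(a)$ be the maximum value. Then $\Psi'(a)=2a-2\sqrt\rho\re g$, with $|g|<1$. Also $\Psi''\ge\partial_a^2F_\eta>0$, because $\Psi''$ is the Schur complement of a negative definite block of the Hessian. So $\Psi$ has a unique minimizer, which lies in $(-1,1)$ and is smooth in the parameters. There~\eqref{grad} vanishes, which means that $a+ib=\sqrt\rho\,\bar g$ and $w=\eta+m$. This is~\eqref{dyson}, and $\partial_\eta\cL_\eta=2(w-\eta)=2m_\star$. The limit at infinity follows from $|q_\star|\le1/\eta$.

(b) For $\eta\le1$ and every $a$, the maximizer satisfies $|b|<1$ and $0<w<2$. The minimizer satisfies $|a|<1$. Hence $\cL_\eta$ is unchanged if we restrict to $|a|,|b|\le L$ and $0\le w\le L$. On this set the difference $2\eta w-\eta^2$ between $F_\eta$ and $F_0$ tends to $0$ uniformly. Since $F_0$ is even in $w$, we get $\cL_0=\lim_{\eta\to0}\cL_\eta$ for every $L\ge2$. The bound follows from $0<m_\star<1$.

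(c) Here $\partial_\zeta\cL_\eta=\bar g_\star$. At the saddle point, $R=1-\eta/w$ is a scalar which stays bounded away from $0$ as $\eta\to0$, and $\zeta=g_\star/R+\rho\bar g_\star$. Let $(g,R)$ be a limit point as $\eta\to0$. If $R=1$, then $\zeta=g+\rho\bar g$ with $|g|\le1$, so $\zeta$ is in the support of $\mu_{1,\rho}$. If $R<1$, then $w\to0$ and $R=|g|^2$. In that case $\zeta=1/\bar g+\rho\bar g$ with $|g|<1$, so $\zeta$ is outside the support. Therefore, for almost every $\zeta$,
\[
\bar g_\star\longrightarrow\frac{\bar\zeta-\rho\zeta}{1-\rho^2}\ \text{ inside the support},\qquad
\bar g_\star\longrightarrow\frac2{\zeta+\sqrt{\zeta^2-4\rho}}\ \text{ outside},
\]
where the square root behaves like $\zeta$ at infinity. For $\rho=1$ only the second case is needed. These expressions are the Cauchy transform $2\partial_\zeta\cP$ of the elliptic law~\cite{SCSS}. By bounded convergence, the continuous real functions $\cL_0$ and $2\cP$ have the same distributional gradient. Both equal $2\log|\zeta|+o(1)$ at infinity, so they coincide.
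\end{proof}

\paragraph{The least singular value.}
The reduction to a quadratic form, by polarization and a Schur complement, is the one used by Shah~\cite{Shah}. His bounds concern scalar shifts and lose powers of $N$. We need an arbitrary shift and no such loss.

\begin{lemma}\label{lsv}
For every $x>0$, $\ \PP\big(\sigma_{\min}(Y-X)\le x\big)\le Cr^3x^{1/3}$.
\end{lemma}

\begin{proof}
Let $Z=Y-X$, and let $Z_k$ be its leading $k\times k$ block, with $\det Z_0=1$. Condition on the first $k-1$ columns of $V$, and suppose that $Z_{k-1}$ is invertible. The next column $u$ is uniform on the unit sphere of their orthogonal complement $\mathcal V$. By Schur's formula,
\begin{equation}\label{schur}
\eps\re\frac{\det Z_k}{\det Z_{k-1}}=P(u)+\re(\alpha^*u),\qquad P(u)=\gamma-u^*H'u .
\end{equation}
Here $\alpha$, $\gamma$ and $H'$ are fixed by the conditioning. The matrix $H'$ is the compression to $\mathcal V$ of a Hermitian perturbation of $\bH=(\bS+\bS^*)/2$ of rank at most $2r$.

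We have $\tau(\bH)=0$, $\tau(\bH^2)\ge1/2$ and $\|\bH\|\le K'$. So the positive and negative parts of $\bH$ both have normalized trace at least $1/(4K')$. Hence $\bH$ has at least $N/(8K'^2)$ eigenvalues $\ge1/(8K')$, and at least as many $\le-1/(8K')$. By interlacing and $r\le\delta_0N$, the matrix $H'$ has $d$ eigenvalues of each kind for some $d\ge cN$.

Let $u_\pm$ be the projections of $u$ on the two corresponding $d$-dimensional invariant subspaces. Put $\varrho=\|u_+\|^2+\|u_-\|^2$ and $\xi=\|u_+\|^2/\varrho$. The variable $\xi$ has law $\mathrm{Beta}(d,d)$, whose density is at most $C\sqrt N$. It is independent of $\varrho$, the directions of $u_\pm$, and the remaining component of $u$. Given these, $P$ is affine in $\xi$, with slope at least $c\varrho$ in modulus. Since $\E\varrho^{-1}=(\dim\mathcal V-1)/(2d-1)\le C$, the density of $P(u)$ is at most $C\sqrt N$.

To deal with the linear term, replace $u$ by $e^{i\phi}u$, where $\phi$ is an independent uniform angle. This preserves the law of $u$ and the value of $P$. For real numbers $P\ne0$ and $P_1$, and for $0<\theta\le1/2$,
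\[
\PP\big(|P+P_1\cos\phi|\le\theta|P|\big)\le C\sqrt\theta .
\]
Indeed, the event is empty unless $|P_1|\ge|P|/2$, and then it confines $\cos\phi$ to an interval of length at most $4\theta$. So~\eqref{schur} has modulus at most $y/\sqrt N$ with probability at most $Cy/\theta+C\sqrt\theta$. For small $y$ we take $\theta=y^{2/3}$ and obtain the bound $Cy^{1/3}$, which is trivial for other $y$. Since $\eps\sqrt N=\sqrt r$,
\[
\PP\big(|\det Z_k/\det Z_{k-1}|\le x\big)\le C(\sqrt r\,x)^{1/3}.
\]

By induction, all the $Z_k$ are almost surely invertible. The case $k=r$ gives
\[
\PP\big(|e^*Z^{-1}e|\ge1/x\big)\le C(\sqrt r\,x)^{1/3}
\]
for $e=e_r$. The same bound holds for every unit vector $e$, because $Y$ is arbitrary and the law of $X$ is invariant under unitary conjugation. By polarization, $\|Z^{-1}\|\le2r\max_e|e^*Z^{-1}e|$, where $e$ ranges over the at most $4r^2$ vectors $e_j$ and $(e_j+i^le_{j'})/\sqrt2$ with $j\ne j'$. A union bound finishes the proof.
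\end{proof}

\paragraph{The approximate Dyson equation.}
For $\eta>0$, put
\[
\cG=\cQ(Y-X,\eta)^{-1},\qquad \hat q=\sfq(Y-X,\eta),\qquad q=(m,g)=\E\hat q,\qquad
\ell=\E\|\cG\|_1,\qquad \sigma=\frac1{r\eta^2}.
\]
As functions of $X$, both $\hat q$ and $\|\cG\|_1$ are $\eta^{-2}$-Lipschitz for $\|\cdot\|_2$, and $\widehat\cL_\eta$ is $\eta^{-1}$-Lipschitz. The map $V\mapsto X$ is $C\sqrt N/r$-Lipschitz from the Hilbert--Schmidt norm to $\|\cdot\|_2$. So~\eqref{conc} gives
\begin{equation}\label{fluct}
\E|\hat q-q|^4+\E\big|\|\cG\|_1-\ell\big|^4\le C\sigma^4,\qquad
\E|\widehat\cL_\eta-\E\widehat\cL_\eta|\le\frac C{r\eta}.
\end{equation}

\begin{lemma}\label{SD}
Let $q'=(m',g')=\sfq(Y-\rho\bar g,\eta+m)$. Then
\[
|q-q'|\le\frac{\mathsf e}{\eta+m},\qquad\text{where}\quad \mathsf e=C\eps(\ell+\sigma)^2+C\sigma(\ell+\sigma).
\]
\end{lemma}

\begin{proof}
Let $(\bE_\mu)$ be a basis of the Hermitian $N\times N$ matrices, orthonormal for $\Tr$. Then $\sum_\mu\bE_\mu\mathbf Z\bE_\mu=(\Tr\mathbf Z)\bI$ for every $\mathbf Z$. Let $\partial_\mu$ be the derivative at $t=0$ along $V\mapsto e^{it\bE_\mu}V$. For $\bS_1,\bS_2\in\{\bS,\bS^*\}$, write $X_j=[\bS_j]/\eps$. We have $\partial_\mu X_j=i[\bS_j\bE_\mu-\bE_\mu\bS_j]/\eps$. Expanding the products gives $\sum_\mu\partial_\mu^2X_j=-2NX_j$ and, for every $Q\in\C^{r\times r}$,
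\[
\frac1{2N}\sum_\mu\partial_\mu X_1\,Q\,\partial_\mu X_2
=\frac12\Big(\tau(Q)[\bS_1\bS_2]+\tau\big(Q[\bS_2\bS_1]\big)-\tau\big(Q[\bS_2]\big)[\bS_1]-\tau\big(Q[\bS_1]\big)[\bS_2]\Big).
\]
By~\eqref{norm}, the right side differs from $\tau(\bS_1\bS_2)\tau(Q)$ by at most $\omega_1\|Q\|_1$ in operator norm. Here $\omega_1$ does not depend on $Q$, and $\E\omega_1^2\le C\eps^2$.

Let $\cX=\left(\begin{smallmatrix}0&X\\-X^*&0\end{smallmatrix}\right)$ and $\mathcal S(m,g)=\left(\begin{smallmatrix}m&-\rho\bar g\\\rho g&m\end{smallmatrix}\right)\otimes I_r$. Applying the last estimate block by block, we find
\[
\frac1{2N}\sum_\mu\partial_\mu\cX\,\cG\,\partial_\mu\cX=-\mathcal S(\hat q)+\mathcal E_1,\qquad
\|\mathcal E_1\|\le C\omega_1\|\cG\|_1 .
\]
The law of $V$ is invariant under each flow, so we may integrate by parts. Since $\partial_\mu\cG=\cG\,\partial_\mu\cX\,\cG$,
\[
\E(\cX\cG)=\frac1{2N}\sum_\mu\E\big(\partial_\mu\cX\,\cG\,\partial_\mu\cX\,\cG\big)=-\mathcal S(q)\,\E\cG+\mathcal E,
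\qquad \mathcal E=\E\big((\mathcal S(q-\hat q)+\mathcal E_1)\,\cG\big).
\]
H\"older's inequality and~\eqref{fluct} give $\|\mathcal E\|_1\le\mathsf e$. From $\cQ(Y,\eta)\cG=I+\cX\cG$ we now obtain
\[
\cQ(Y-\rho\bar g,\eta+m)\,\E\cG=I+\mathcal E .
\]
Multiply by the inverse of the first factor, whose norm is at most $1/(\eta+m)$, and take the block trace.
\end{proof}

\paragraph{Step 1: small singular values.}
By~\eqref{q1}, $m'\le1/(\eta+m)$. Lemma~\ref{SD} therefore gives
\begin{equation}\label{msq}
m^2\le1+\mathsf e .
\end{equation}
We close this inequality by bounding $\ell$ in terms of $m$. Let
\[
\Lambda=\sup_{\eta\ge r^{-1/2}}\eta^{1/10}m(\eta),
\]
which is finite because $m\le1/\eta$. For $x\ge0$ we have $(x^2+\eta^2)^{-1/2}\le\sqrt2\int_\eta^\infty(x^2+y^2)^{-1}dy$. Hence
\[
\ell(\eta)\le\sqrt2\int_\eta^\infty m(y)\,\frac{dy}y\le C\Lambda\eta^{-1/10},\qquad\eta\ge r^{-1/2}.
\]
In this range $\sigma\le1$. Use~\eqref{msq} for $\eta\le1$, and $m\le1/\eta$ for $\eta\ge1$. The result is $\Lambda^2\le C(1+\Lambda+\eps\Lambda^2)$. Since $\eps$ is small, $\Lambda\le C$. Thus
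\begin{equation}\label{wegner}
m(\eta)+\ell(\eta)\le C\eta^{-1/10},\qquad\eta\ge r^{-1/2}.
\end{equation}

The function $\eta m(\eta)=\E\,\tau\big(\eta^2(|Y-X|^2+\eta^2)^{-1}\big)$ is increasing. By~\eqref{wegner}, it is at most $Cr^{-9/20}$ for $\eta\le r^{-1/2}$. By Lemma~\ref{lsv}, it is also at most $Cr^3\eta^{1/3}$. Put $\eta_1=\delta^{2/9}\ge r^{-1/2}$, and split the following integral at $r^{-12}$ and $r^{-1/2}$:
\begin{equation}\label{reg}
\E|\widehat\cL_{\eta_1}-\widehat\cL_0|=2\int_0^{\eta_1}m\,d\eta
\le C\big(r^{-1}+r^{-9/20}\log r+\eta_1^{9/10}\big)\le C\delta^{1/5}.
\end{equation}

\paragraph{Step 2: stability.}
Let $\eta\ge\eta_1$. Then $\eps\le\delta^{1/2}$, $\sigma\le\delta^{5/9}$ and $\ell+\sigma\le C\min(\eta^{-1/10},\eta^{-1})$. So $\mathsf e\le C\delta^{1/2}\eta^{-1/5}$, and
\[
|q-q'|\le C\delta^{1/2}\eta^{-6/5}\le C\delta^{1/90}\,\eta\le\eta .
\]
In particular $m'\le\eta+m$. By~\eqref{q2}, \eqref{dyson} and $m_\star<1$,
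\[
|q'-q_\star|\le\Big(\frac{m'}{\eta+m}\cdot\frac{m_\star}{\eta+m_\star}\Big)^{1/2}|q-q_\star|\le\frac{|q-q_\star|}{\sqrt{1+\eta}} .
\]
It follows that $|q-q_\star|\le2(1+1/\eta)\,|q-q'|$. The function $\E\widehat\cL_\eta-\cL_\eta$ vanishes at infinity and has derivative $2(m-m_\star)$. Hence
\[
|\E\widehat\cL_{\eta_1}-\cL_{\eta_1}|\le C\delta^{1/2}\int_{\eta_1}^\infty(1+1/\eta)\,\eta^{-6/5}\,d\eta\le C\delta^{7/30}.
\]
Together with~\eqref{fluct}, \eqref{reg} and Lemma~\ref{saddle}(b), this proves~\eqref{goal}. \qed

\subsection{Proof of (ii)}

Let
\[
\omega_0=\sup_{z\in D}\Big(\|[\bB]-\ft\|+\|[\bB^*\bB]-\tau(\bB^*\bB)\|\Big).
\]
Insert~\eqref{series} and apply~\eqref{norm} to each $\bH_k$ and each $\bH_k\bH_l$. This gives $\E\omega_0\le C\eps$.

The equation $\bM\varphi=\lambda\varphi$ reads $\varphi=\bB(\lambda)Vx$, where $x=\Theta V^*\varphi$. In particular $x\ne0$. Moreover $V^*\varphi=[\bB]x$ and $1=x^*[\bB^*\bB]x$. With all functions evaluated at $\lambda$, we deduce that
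\[
\|V^*\varphi-\ft x\|\le\omega_0\|x\|,\qquad
\big|1-(|\ft|^2+v)\|x\|^2\big|\le\omega_0\|x\|^2 .
\]
The first inequality is the second claim in~\eqref{overlap}.

Since $\bA=(\lambda-\bA)\bB$, we have $|\ft|^2+v=\tau(\bB^*\bB)\ge1/(4K^4)$. If $\omega_0\le1/(8K^4)$, it follows that
\begin{equation}\label{xbound}
\|x\|^2=\frac1{|\ft|^2+v}+O(\omega_0)\le C,\qquad\|V^*\varphi\|^2=|\ft|^2\|x\|^2+O(\omega_0).
\end{equation}
This proves the first claim with $\omega=C\omega_0$. If $\omega_0>1/(8K^4)$, that claim is trivial for $C$ large enough, because both terms lie in $[0,1]$. \qed

\subsection{Proof of (iii)}

By~\eqref{det}, we must bound $\mathcal R=[\bB]-\ft-\eps W$. By~\eqref{series}, it is enough to construct, for each $d$, a coupling such that
\begin{equation}\label{finite}
\E\big\|\eps^{-1}[\bH_k]-\cW(\bH_k)\big\|\le C\sqrt\eps,\qquad k\le d,
\end{equation}
with $C$ independent of $d$. Indeed, for $k>d$ the same expectation is at most $C\|\bH_k\|$ under any coupling, by~\eqref{norm} and the boundedness of the expected norm of a GUE matrix. We then choose $d$ so that $\sum_{k>d}\|\bH_k\|\le\sqrt\eps$.

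We use a martingale embedding, a method used for quantitative central limit theorems in~\cite{EMZ}. Let $\beta_t$ be an $N\times r$ matrix of independent complex Brownian motions, with $\E|(\beta_t)_{ij}|^2=t$. Write its polar decomposition as $\beta_t=\sqrt{tN}\,V_t\Pi_t$. Then $V_t$ is a uniform isometry. The standard bound on the singular values of a Gaussian matrix gives $(\E\|\Pi_t-I\|^j)^{1/j}\le C_j\eps$; see~\cite[Section 4.6]{Vershynin}. We take $V$ to be $V_t$ at $t=1$.

Define
\[
\Gamma_t=(tN)^{-1/2}(\bH_1\beta_t,\dots,\bH_d\beta_t)\in\C^{N\times dr},\qquad
\Sigma=\big(\tau(\bH_k\bH_l)\big)_{k,l\le d}.
\]
The matrix $\Sigma$ is real and positive semidefinite. The blocks of $\Gamma_t^*\Gamma_t$ are $\Pi_tV_t^*\bH_k\bH_lV_t\Pi_t$. Summing~\eqref{norm} over these blocks gives
\[
\E\|\Gamma_t^*\Gamma_t-\Sigma\otimes I_r\|\le C\eps\sum_{k,l}\|\bH_k\|\,\|\bH_l\|\le C\eps .
\]
For positive semidefinite matrices, $\|P^{1/2}-Q^{1/2}\|^2\le\|P-Q\|$~\cite[Theorem X.1.1]{Bhatia}. Therefore
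\[
\Xi:=\int_0^1\big\||\Gamma_t|-\Sigma^{1/2}\otimes I_r\big\|^2dt\qquad\text{satisfies}\qquad\E\,\Xi\le C\eps .
\]

Write $\Gamma_t=O_t|\Gamma_t|$ for the polar decomposition, with $O_t$ a partial isometry. Let $\beta'$ be an independent $dr\times r$ complex Brownian motion, and set $d\tilde\beta=O_t^*\,d\beta+(I-O_t^*O_t)\,d\beta'$. By L\'evy's characterization, $\tilde\beta$ is a standard $dr\times r$ complex Brownian motion. Moreover $\Gamma_t^*\,d\beta=|\Gamma_t|\,d\tilde\beta$. Since $\Tr\bH_k=0$, It\^o's formula gives
\[
\eps^{-1}\Pi_1[\bH_k]\Pi_1=\frac{\beta_1^*\bH_k\beta_1}{\sqrt{rN}}=Z_k+Z_k^*,\qquad
Z_k=\frac1{\sqrt r}\int_0^1\sqrt t\,\big(|\Gamma_t|\,d\tilde\beta_t\big)_k ,
\]
where $(\cdot)_k$ denotes the $k$-th $r\times r$ block. Removing the two factors $\Pi_1$ costs at most $C\eps$ in expected norm.

Define $Z_k'$ in the same way as $Z_k$, with $\Sigma^{1/2}\otimes I_r$ in place of $|\Gamma_t|$. Then $Z_k'+Z_k'^*=\sum_l(\Sigma^{1/2})_{kl}\,W_l'$, where the $W_l'$ are independent GUE matrices with entries of variance $1/r$. This family has the law of $(\cW(\bH_k))_{k\le d}$. We identify the two families, and sample the rest of $\cW$ from its conditional law.

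It remains to bound $Z_k-Z_k'$. For unit vectors $e,e'\in\C^r$, the variable $\sqrt r\,e^*(Z_k-Z_k')e'$ is the terminal value of a continuous martingale. Its real and imaginary parts have quadratic variation at most $\Xi$. Apply the exponential martingale inequality on the event $\{\Xi\le y^{3/2}\eps\}$, and take a union bound over pairs $e,e'$ in a $1/4$-net. This gives
\[
\PP\big(\|Z_k-Z_k'\|\ge y\sqrt\eps\big)\le Cy^{-3/2}+4\cdot9^{4r}e^{-cr\sqrt y}.
\]
For $y$ larger than a constant, the last term is at most $4e^{-c\sqrt y/2}$. Integrating in $y$ proves~\eqref{finite}. \qed

\subsection{Proof of Result~\ref{cluster}}

Constants may now also depend on $s$, $p$, $\cU_*$ and the limits in (L).

\paragraph{Removing the other spikes.}
By~\eqref{split}, the matrices $(I-\Theta_2/s)^{-1}$ and $Q=\Theta_2(I-\Theta_2/s)^{-1}$ are bounded in norm, say by $C_0$. For every $r_2\times r_2$ matrix $Z$,
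\begin{equation}\label{factor}
I-Z\Theta_2=\big(I-(Z-1/s)Q\big)(I-\Theta_2/s).
\end{equation}
Choose $\cU_*$ so that the concentric closed disc of twice its radius lies in $\cU$, contains no other zero of $\ft_\infty-1/s$, and satisfies $|\ft_\infty-1/s|\le1/(4C_0)$. With probability tending to one, $\|V_2^*\bB V_2-1/s\|\le1/(2C_0)$ on the larger disc. This event depends only on $V_2$. On it, \eqref{factor} shows that $\bI-\bB\bT_2$ is invertible, and that
\[
\tilde\bB:=(\bI-\bB\bT_2)^{-1}\bB=\bB+\bB V_2\,Q\big(I-(V_2^*\bB V_2-1/s)Q\big)^{-1}V_2^*\bB
\]
is analytic and bounded. Note that $\tilde\bB=(z-\bA-\bA\bT_2)^{-1}\bA$, and that
\[
\det(\bI-\bB\bT)=\det(\bI-\bB\bT_2)\,\det\big(I-V_1^*\tilde\bB V_1\,(J\otimes I_n)\big).
\]

Given $V_2$, the matrix $V_1$ is a uniform isometry into the orthogonal complement of the columns of $V_2$. This space has dimension $N-r_2\sim N$. The compression of $\tilde\bB$ to it has normalized trace $\tilde\ft$. Since $\tilde\bB-\bB$ is bounded and has rank at most $r_2$, the three trace parameters of this compression differ from $\ft,v,\kappa$ by $O(r/N)$. So the compression satisfies (B1) and (B2) on $\cU_*$, and it has the same limiting parameters, uniformly on our event. The arguments below for the eigenvalues use nothing else. We may therefore assume in them that $r_2=0$ and $r=pn$.

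\paragraph{Counting.}
Put $\xi=\ft-1/s$, $E=[\bB]-\ft$ and $\cN=J^{-1}-1/s$. The matrix $\cN$ is nilpotent, and $\cN^{p-1}=(-s^{-2})^{p-1}e_1e_p^*$. We have
\[
[\bB]-\Theta^{-1}=\big((\xi-\cN)\otimes I_n\big)(I+\mathcal K),\qquad
\mathcal K=\big((\xi-\cN)^{-1}\otimes I_n\big)E .
\]
Expanding $(\xi-\cN)^{-1}=\sum_{j<p}\xi^{-j-1}\cN^j$ gives
\begin{equation}\label{Kexp}
\mathcal K=\frac1\zeta\Big((-1)^{p-1}e_1e_p^*\otimes I_n+O(|\xi|)\Big)\sqrt{N/n}\;E .
\end{equation}
By~\eqref{norm} and~\eqref{series}, the supremum of $\sqrt{N/n}\,\|E\|$ over $\overline{\cU_*}$ is bounded in probability. Hence there is a tight sequence of random variables $L_N$ such that $\|\mathcal K\|<1$ wherever $|\zeta|>L_N$. Every outlier in $\cU_*$ thus satisfies $|\zeta(\lambda)|\le L_N$, and so these outliers tend to $z_*$.

On the boundary of $\cU_*$, $|\zeta|\to\infty$ uniformly. So, with probability tending to one, the number of zeros in $\cU_*$ does not change when $E$ is replaced by $\theta E$ and $\theta$ decreases from $1$ to $0$. At $\theta=0$ the determinant is $\xi^{pn}$, which has $kpn$ zeros by Hurwitz's theorem.

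For the overlaps, we return to the full model. By~\eqref{overlap}, \eqref{xbound} and~\eqref{factor} with $Z=\ft(\lambda)$, we have $\|V_2^*\varphi\|\to0$ uniformly over the cluster. Since $\ft(\lambda)\to1/s$, the first bound in~\eqref{overlap} completes the proof of (i).

\paragraph{The local matrix.}
Fix $L>1$. On $\{z\in\cU_*:|\zeta(z)|\le L\}$ we have $z\to z_*$ and $\xi\to0$ uniformly. For large $N$, the function $\zeta$ takes each value of modulus at most $L$ exactly $kp$ times in $\cU_*$, counted with multiplicity, by Rouch\'e's theorem. Cauchy's estimate and Result~\ref{main}(iii) give
\[
\sqrt{N/n}\;E(z)=\sqrt p\,W(z_*)+o_{\PP}(1)
\]
in operator norm, uniformly on this set.

Let $\mathsf Z$ be $(-1)^p\sqrt p$ times the $n\times n$ block of $W(z_*)$ in position $(p,1)$. It is an elliptic Gaussian matrix of size $n$. Its parameters tend to $(v_*,\kappa_*)$, because for $p\ge2$ the block is off the diagonal. Such a matrix can be written as $\alpha\mathsf G+\beta\mathsf G^*$, with $\mathsf G$ a Ginibre matrix, $2\alpha^2=v+\sqrt{v^2-|\kappa|^2}$ and $2\alpha\beta=\kappa$. These coefficients are continuous in the parameters. Up to an error $o_\PP(1)$ in norm, we may thus give $\mathsf Z$ the parameters $(v_*,\kappa_*)$ exactly. By~\eqref{Kexp}, uniformly for $1/L\le|\zeta|\le L$,
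\begin{equation}\label{triangular}
I+\mathcal K=\begin{pmatrix}I_n-\mathsf Z/\zeta&O_\PP(1)\\0&I_{(p-1)n}\end{pmatrix}+o_\PP(1).
\end{equation}

\paragraph{Fixed multiplicity.}
By~\eqref{triangular}, a constant multiple of the analytic function $\det([\bB]-\Theta^{-1})$ equals $\det(\zeta(z)-\mathsf Z)+o_\PP(1)$, uniformly for $1/L\le|\zeta|\le L$. The eigenvalues of $\mathsf Z$ are almost surely distinct and non-zero, and their law does not depend on $N$. Apply Rouch\'e's theorem to the preimage under $\zeta$ of an arbitrarily small disc around each of them. With probability tending to one, each preimage contains $kp$ outliers. This accounts for all $kpn$ outliers and proves (ii).

\paragraph{Diverging multiplicity: the distribution.}
By Lemma~\ref{saddle}(b), up to an additive term independent of $z$,
\[
\frac{2\Phi}n=\min_{|a|\le2}\ \max_{|b|,|w|\le2}\Big\{\log\det\big(|\xi'-\cN|^2+\eps^2vw^2\big)+p(a^2-b^2-w^2)\Big\},
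\]
where $\xi'=\xi+\eps\sqrt\kappa(a+ib)$. For a bounded $p\times p$ matrix $P$,
\[
\det(|P|^2+y)=|\det P|^2+y\Tr|\operatorname{adj}P|^2+O(y^2).
\]
On $\{|\zeta|\le L\}$, the adjugate of $\xi'-\cN$ tends to $\cN^{p-1}$. If $p\ge2$, we also have $\xi'^p=\xi^p+o(\eps)$. Since $\eps^2=pn/N$, the determinant above equals
\[
\frac nN\,|s|^{4-4p}\Big(|\zeta+\sqrt{\kappa_*}\,(a+ib)|^2+pv_*w^2+o(1)\Big)
\]
uniformly, with a consistent choice of square roots.

After removing the prefactor, the exponential of the objective is approximated uniformly, and its maximum is bounded away from zero. So we may pass to the limit in the min--max. If $p\ge2$, then $\kappa_*=0$, and we absorb the factor $p$ by rescaling $(a,b,w)$. Lemma~\ref{saddle}(b) and (c) now give
\[
\Phi(z)/n=c_N+\cP\big(\zeta(z);v_*,\kappa_*\big)+o(1)\qquad\text{uniformly on }\{|\zeta|\le L\},
\]
where $c_N$ does not depend on $z$.

Let $\chi\in C_c^2(\C)$. Define $f=\chi\circ\zeta$ on $\cU_*$, and $f=0$ elsewhere. For large $N$, we have $f\in C_c^2(\cU_*)$ and $\Delta f=(\Delta\chi)(\zeta)\,|\zeta'|^2$. In particular $\int|\Delta f|=kp\int|\Delta\chi|$. Result~\ref{main}(i) and a change of variables yield
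\[
\frac1{kpn}\sum_j\chi(\zeta(\lambda_j))\longrightarrow\frac1{2\pi}\int\cP(\zeta;v_*,\kappa_*)\,\Delta\chi\,d^2\zeta=\int\chi\,d\mu_{v_*,\kappa_*}
\]
in probability. This proves the weak convergence.

\paragraph{Diverging multiplicity: the edge.}
After a rotation and a dilation, assume that $(v_*,\kappa_*)=(1,\rho)$ with $\rho\in[0,1]$. Then
\[
\mathsf Z=\sqrt{(1+\rho)/2}\;W_1'+i\sqrt{(1-\rho)/2}\;W_2',
\]
with $W_1',W_2'$ independent GUE matrices. By~\cite{HT}, the norm of every polynomial in $W_1',W_2'$ converges almost surely to its norm in two free semicircular elements. Let $\mathsf z$ be the corresponding limit of $\mathsf Z$. Applying this to $C-|\zeta-\mathsf Z|^2$ shows that $\sigma_{\min}(\zeta-\mathsf Z)$ has a positive limit whenever $\zeta-\mathsf z$ is invertible. The convergence is locally uniform in $\zeta$, since these functions are $1$-Lipschitz.

The spectrum of $\mathsf z$ lies in the support of $\mu_{1,\rho}$. This is known (see~\cite{BL}), and we recall a short argument. On the full Fock space, $\mathsf z=l_1+l_2^*$, where $l_1,l_2$ are isometries with $l_2^*l_1=\rho$. For $0<|y|<1$, the operator
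\[
y^{-1}+\rho y-\mathsf z=y^{-1}(1-yl_2^*)(1-yl_1)
\]
is invertible, and $y^{-1}+\rho y$ ranges over the complement of the support.

The support contains $0$. So~\eqref{triangular} shows that, with probability tending to one, no $\zeta(\lambda_j)$ lies in $\{|\zeta|\le L\}$ outside a fixed neighbourhood of the support. The tightness of $L_N$ removes the restriction $|\zeta|\le L$. Conversely, by the weak convergence, every point of the support is approached by the points $\zeta(\lambda_j)$. As the support is compact, this proves (iii). \qed

\subsection{Proof of Result~\ref{flat}}

The law of $W$ is determined by the two kernels
\[
\tau\big(\bB(z)\bB(z')^*\big)-\ft(z)\overline{\ft(z')},\qquad
\tau\big(\bB(z)\bB(z')\big)-\ft(z)\ft(z').
\]
The first is bounded, analytic in $(z,\bar z')$, and converges on the diagonal. By Montel's theorem and the identity theorem, it converges on $\cU\times\cU$. The second converges because
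\[
\tau\big(\bB(z)\bB(z')\big)=\frac{z'\ft(z')-z\ft(z)}{z-z'} .
\]
Also $\E\sup_D\|W\|\le C$ by~\eqref{series}, which gives tightness for fixed $r$. Hence $W\to W_\infty$ in distribution, for locally uniform convergence.

By Result~\ref{main}(iii), the outliers in $\cU$ are the zeros of $\det(\psi+W+o_\PP(1))$, where the error is analytic and locally uniform. Since $v_\infty>0$, the function $\det(\psi+W_\infty)$ is almost surely not identically zero. Hurwitz's theorem gives (i).

For (ii), the matrix $Y$ in~\eqref{normalize} is a scalar. By~\eqref{PhiL}, Lemma~\ref{saddle}(c) and the symmetry of the elliptic law,
\[
\frac{\Phi(z)}r=\log|\eps s|+\cP\Big(\frac{\ft(z)-1/s}\eps;\ v(z),\ \kappa(z)\Big).
\]
The min--max formula shows that $\cP$ is jointly continuous for $v>0$. So the last term converges locally uniformly to $\cP(\psi;v_\infty,\kappa_\infty)$. The constant does not contribute to $\int\Phi\,\Delta f$, and Result~\ref{main}(i) gives (ii). \qed

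\begin{thebibliography}{99}
\small
\bibitem{ABK} I. Afanasiev, L. Berlyand, M. Kiyashko, Asymptotic behavior of eigenvalues of large rank perturbations of large random matrices, arXiv:2507.12182.
\bibitem{BBP} J. Baik, G. Ben Arous, S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, \emph{Ann. Probab.} 33 (2005).
\bibitem{BBCF} S. Belinschi, H. Bercovici, M. Capitaine, M. F\'evrier, Outliers in the spectrum of large deformed unitarily invariant models, \emph{Ann. Probab.} 45 (2017).
\bibitem{BCR} F. Benaych-Georges, G. C\'ebron, J. Rochet, Fluctuation of matrix entries and application to outliers of elliptic matrices, arXiv:1602.02929.
\bibitem{BGN} F. Benaych-Georges, R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, \emph{Adv. Math.} 227 (2011).
\bibitem{BGR} F. Benaych-Georges, J. Rochet, Outliers in the single ring theorem, \emph{Probab. Theory Related Fields} 165 (2016).
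\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{BL} P. Biane, F. Lehner, Computation of some examples of Brown's spectral measure in free probability, \emph{Colloq. Math.} 90 (2001).
\bibitem{BPadd} P. Bousseyroux, M. Potters, The eigenvalues and eigenvectors of finite-rank normal perturbations of large rotationally invariant non-Hermitian matrices, arXiv:2601.10427.
\bibitem{BPmult} P. Bousseyroux, M. Potters, Finite-rank multiplicative perturbations of rotationally invariant non-Hermitian random matrices, arXiv:2609.07220.
\bibitem{CKMYZ} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan, P. Zhong, Brown measures and spectral convergence for arbitrary GUE polynomials, arXiv:2611.12785.
\bibitem{EMZ} R. Eldan, D. Mikulincer, A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, \emph{Ann. Probab.} 48 (2020).
\bibitem{FI} P. J. Forrester, J. R. Ipsen, A generalisation of the relation between zeros of the complex Kac polynomial and eigenvalues of truncated unitary matrices, \emph{Probab. Theory Related Fields} 175 (2019).
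\bibitem{Girko} V. L. Girko, Circular law, \emph{Theory Probab. Appl.} 29 (1985).
\bibitem{GKZ} A. Guionnet, M. Krishnapur, O. Zeitouni, The single ring theorem, \emph{Ann. of Math.} 174 (2011).
\bibitem{HT} U. Haagerup, S. Thorbj\o rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, \emph{Ann. of Math.} 162 (2005).
\bibitem{Han} Y. Han, Brown measure convergence for the spectrum of polynomials in Ginibre matrices, arXiv:2606.01664.
\bibitem{Huang} J. Huang, Mesoscopic perturbations of large random matrices, arXiv:1412.4193.
\bibitem{Kargin} V. Kargin, Fuglede--Kadison determinants of shifted matrix semicircles, arXiv:2610.15180.
\bibitem{Krishnapur} M. Krishnapur, From random matrices to random analytic functions, \emph{Ann. Probab.} 37 (2009).
\bibitem{Meckes} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
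\bibitem{Peche} S. P\'ech\'e, The largest eigenvalue of small rank perturbations of Hermitian random matrices, \emph{Probab. Theory Related Fields} 134 (2006).
\bibitem{Rochet} J. Rochet, Complex outliers of Hermitian random matrices, arXiv:1507.00455.
\bibitem{Shah} R. Shah, The pseudospectrum of random compressions of matrices, arXiv:2501.01418.
\bibitem{SCSS} H.-J. Sommers, A. Crisanti, H. Sompolinsky, Y. Stein, Spectrum of large random asymmetric matrices, \emph{Phys. Rev. Lett.} 60 (1988).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Zhong} P. Zhong, Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra, arXiv:2108.09844.
\bibitem{ZS} K. \.Zyczkowski, H.-J. Sommers, Truncations of random unitary matrices, \emph{J. Phys. A} 33 (2000).
\end{thebibliography}

\end{document}
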